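\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PN}{P^{\otimes N}}
\newcommand{\Ld}{\mathcal{L}^{2}}

\title{Density estimation with quadratic loss: a Gaussian transfer method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In \cite{Alq}, Alquier built confidence intervals for the coefficients of a density. For densities bounded by a known constant $c$, he deduced that a thresholding estimator attains the Gaussian rates on Sobolev and Besov classes, up to a logarithm. We prove that, under the same hypothesis, \emph{every} estimator of the white noise model can be matched. An explicit linear transformation turns it into an estimator based on $N$ observations whose quadratic risk, at every density bounded by $c$, is at most $\kappa$ times the Gaussian risk. One can take $\kappa=2$ for the noise variance $c/N$, and $\kappa=1+O(N^{-1/2})$ for a noise variance $(1+o(1))c/N$. No smoothness, no lower bound on the density and no bound on the basis functions are needed. Gaussian oracle inequalities and minimax upper bounds therefore carry over with their constants. We also shorten the confidence intervals of \cite{Alq}, and prove a converse and a version in probability.
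\end{abstract}

\maketitle

\section{Introduction: densities and white noise}

Let $X_{1},\dots,X_{N}$, $N\geq2$, be independent observations with law $P(dx)=f(x)\lambda(dx)$ on a $\sigma$-finite measure space $(\mathcal{X},\mathcal{B},\lambda)$. We suppose that $\Ld=\Ld(\mathcal{X},\lambda)$ is separable and contains $f$. The loss of an estimator $\hat f$ is
$$d^{2}(\hat f,f)=\|\hat f-f\|^{2}=\int(\hat f-f)^{2}d\lambda .$$
We write $Pg$ for the integral of $g$ under $P$, and similarly for other measures.

For nonzero functions $f_{1},\dots,f_{m}\in\Ld$, put $D_{k}=\|f_{k}\|^{2}$ and $\overline{\alpha}_{k}=Pf_{k}/D_{k}$. Condition $\mathcal{H}(p)$ of \cite{Alq} asks for known constants such that $\|f\|_{q}\leq c$ and $\|f_{k}^{2}\|_{p}\leq c_{k}D_{k}$, where $1/p+1/q=1$. With $C_{k}=cc_{k}$, H\"older's inequality gives
\begin{equation}\label{second}
Pf_{k}^{2}\leq C_{k}D_{k}.
\end{equation}
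Condition $\mathcal{H}(1)$ only says that $f\leq c$. By theorem 2.1 of \cite{Alq}, under $\mathcal{H}(p)$ the empirical coefficients $\hat\alpha_{k}$ satisfy, with probability at least $1-\varepsilon$ and for all $k$,
\begin{equation}\label{old}
d^{2}(\hat\alpha_{k}f_{k},\overline{\alpha}_{k}f_{k})\leq\frac{4\left[1+\log\frac{2m}{\varepsilon}\right]}{N}\left[\frac{\sum_{i}f_{k}(X_{i})^{2}}{ND_{k}}+C_{k}\right].
\end{equation}
Theorems 3.1 and 3.2 of that paper deduce that, under $\mathcal{H}(1)$, soft thresholding has risk $O((\log N/N)^{2s/(2s+1)})$ on Sobolev and Besov classes of unknown regularity $s$.

Up to constants, this is how soft thresholding behaves in the white noise model
\begin{equation}\label{wn}
dY=f\,d\lambda+\sigma\,dW,\qquad\sigma^{2}\approx c/N .
\end{equation}
We show that such a comparison holds for all estimators, at each density separately, and with a constant tending to one.

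Section \ref{method} contains this result, theorem \ref{main}, and the corresponding improvement of \eqref{old}.

Section \ref{rates} applies it to oracle inequalities and to the classes studied in \cite{Alq}.

Section \ref{further} gives a converse, bounds in probability, and a noise level that follows $f$ instead of its upper bound.

\section{The transfer method}\label{method}

\subsection{Hypothesis}

Let $(\phi_{k})_{k\in I}$ be measurable functions, with $I$ finite or $I=\mathbb{N}^{*}$. The $\ell^{2}$ norm of a sequence or of an array is denoted by $|\cdot|$.

\begin{dfn}
The law $P$ satisfies condition $\mathcal{G}(c)$ if, for all finitely supported $u\in\R^{I}$,
$$P\Bigl(\sum_{k}u_{k}\phi_{k}\Bigr)^{2}\leq c|u|^{2}.$$
We then put $\theta=(P\phi_{k})_{k\in I}$. By the Cauchy--Schwarz inequality, $|\theta|^{2}\leq c$.
\end{dfn}

Under $\mathcal{H}(1)$, this condition holds for every orthonormal family of $\Ld$. Under $\mathcal{H}(p)$, condition $\mathcal{G}(C_{k})$ holds for the family reduced to $f_{k}/\sqrt{D_{k}}$.

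\begin{dfn}
Fix $\tau>0$ and put $\sigma^{2}=c/\tau$. For $\vartheta\in\ell^{2}(I)$, let $Q_{\vartheta}$ be the law of $Y=(\vartheta_{k}+\sigma Z_{k})_{k\in I}$, where the $Z_{k}$ are independent standard normal variables. Let $\nu$ be a Poisson variable with mean $\tau$, and put
$$p_{n}=\Prob(\nu\leq n),\qquad\kappa=1/p_{N}.$$
\end{dfn}

Two choices of $\tau$ are useful:
\begin{equation}\label{choices}
\tau=N\ \text{ gives }\ \kappa\leq2;\qquad
\tau=N-\sqrt{N\log N}\ \text{ gives }\ \kappa\leq\frac{1}{1-N^{-1/2}}.
\end{equation}
The first holds because $N$ is a median of the Poisson law with mean $N$. The second follows from Chernoff's bound $\Prob(\nu>N)\leq\exp(-(N-\tau)^{2}/(2N))$, valid for $\tau\leq N$.

\subsection{The estimator and its risk}

Let $T$ be a real function of $Y$ that belongs to $L^{2}(Q_{\vartheta})$ for at least one $\vartheta$. Consider its mean function and the derivatives of that function at the origin:
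$$M(\vartheta)=Q_{\vartheta}T,\qquad B_{r}(k_{1},\dots,k_{r})=\partial_{k_{1}}\cdots\partial_{k_{r}}M(0).$$
Put $K_{0}=M(0)$ and
\begin{equation}\label{kernel}
K_{r}(x_{1},\dots,x_{r})=\sum_{k_{1},\dots,k_{r}}B_{r}(k_{1},\dots,k_{r})\,\phi_{k_{1}}(x_{1})\cdots\phi_{k_{r}}(x_{r}).
\end{equation}
We check in subsection \ref{proofs} that these objects are well defined. Writing $X_{S}=(X_{i})_{i\in S}$, we set
\begin{equation}\label{estimator}
\widehat T=\sum_{r=0}^{N}\frac{p_{N-r}}{p_{N}}\,\frac{1}{r!}\,\binom{N}{r}^{-1}\sum_{S\subset\{1,\dots,N\},\ |S|=r}K_{r}(X_{S}).
\end{equation}
This is a damped Taylor series of $M$, in which each power of $\theta$ is replaced by its U-statistic. The map $T\mapsto\widehat T$ is linear, leaves constants unchanged, and does not depend on $P$.

If $T$ takes values in a separable Hilbert space, we apply \eqref{estimator} to its coordinates in an orthonormal basis. We put $\widehat T=0$ if the result is undefined or not square summable.

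\begin{thm}\label{main}
Let $T$ be any measurable function of $Y$ with values in a separable Hilbert space $H$. For every $P$ satisfying $\mathcal{G}(c)$ and every $a\in H$,
\begin{equation}\label{mainineq}
\PN\|\widehat T-a\|_{H}^{2}\leq\kappa\;Q_{\theta}\|T-a\|_{H}^{2}.
\end{equation}
\end{thm}

The proofs for this section are in subsection \ref{proofs}. Since $a$ may depend on $P$, the theorem covers $f$ itself as well as any nonlinear functional of $f$. When $(\phi_{k})$ is an orthonormal basis of $\Ld$, observing $Y$ is the same as observing \eqref{wn}, and we write $Q_{f}$ for $Q_{\theta}$.

\begin{cor}\label{density}
For every estimator $T$ in the model \eqref{wn} with $\sigma^{2}=c/\tau$, the estimator $\hat f=\widehat T$ satisfies
$$\PN d^{2}(\hat f,f)\leq\kappa\;Q_{f}\,d^{2}(T,f)\qquad\text{for all densities }f\leq c.$$
\end{cor}

The same $\hat f$ serves for all $f$, so the adaptation properties of $T$ are inherited.

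\subsection{Remarks on earlier work}

The usual link between the two models is Nussbaum's asymptotic equivalence \cite{Nus}. It covers all bounded losses, but it needs densities bounded away from zero with H\"older regularity above $1/2$, and it fails at regularity $1/2$ (Brown and Zhang \cite{BZ}). Without such conditions, Gaussian results have been extended to densities one at a time. Examples are blockwise Stein rules \cite{Rig}, wavelet thresholding \cite{RRT}, model selection \cite{Bir} and aggregation \cite{Bel}. We do not know of an earlier bound that applies to every estimator.

The ingredients of the proof are classical. Variances of unbiased estimators are expanded in orthogonal polynomials by Morris \cite{Mor}, and the corresponding expansions for processes are in Janson \cite{Jan} and in Last and Penrose \cite{LP}. Hermite polynomials and factorial moments play parallel roles in functional estimation \cite{CL,WY}. The closest ideas known to us are the $\chi^{2}$ characterization of the ``less noisy'' order by Makur and Polyanskiy \cite{MP}, and Kunisky's comparison of exponential families for low-degree tests \cite{Kun}.

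\subsection{One-dimensional models and confidence intervals}

For a real statistic, a nonlinear version of \eqref{estimator} handles all convex losses at once. Let $I$ be finite and let $T$ be real valued. Let $F(t)$ be the transform \eqref{estimator} of the indicator $\mathbf{1}\{T>t\}$, and put
$$\psi(x)=\frac{x^{2}}{x^{2}+(1-x)^{2}},\qquad
\check T=\int_{0}^{\infty}\psi(F(t))\,dt-\int_{-\infty}^{0}\psi(1-F(t))\,dt .$$
We set $\check T=0$ if one of the integrals is infinite.

\begin{thm}\label{convex}
Suppose that $P$ satisfies $\mathcal{G}(c)$ and that $Q_{\theta}|T|<\infty$. For every convex function $\ell:\R\to[0,\infty)$ that attains its minimum,
$$\PN\ell(\check T)\leq2\kappa\;Q_{\theta}\,\ell(T).$$
\end{thm}

For instance, we can apply the theorem at each point $x$ to a jointly measurable estimator $T(Y,x)$ of $f(x)$. This gives one estimator $\check f$ such that $\PN\|\check f-f\|_{r}^{r}\leq2\kappa\,Q_{\theta}\|T-f\|_{r}^{r}$ for all $r\in[1,\infty)$.

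We now return to \eqref{old}. For $0<u<1$, define $z(u)$ by $\Prob(|Z|>z(u))=u$, where $Z$ is standard normal.

\begin{cor}\label{intervals}
There are estimators $\check\alpha_{1},\dots,\check\alpha_{m}$, not depending on $\varepsilon$, with the following property. Under \eqref{second}, and so under any condition $\mathcal{H}(p)$, for every $\varepsilon\in(0,1)$,
$$\PN\left\{\forall k,\quad d^{2}(\check\alpha_{k}f_{k},\overline{\alpha}_{k}f_{k})\leq\frac{C_{k}}{N}\,z\Bigl(\frac{\varepsilon}{4em}\Bigr)^{2}\right\}\geq1-\varepsilon .$$
\end{cor}

Since $z(u)^{2}\leq2\log(1/u)$, this bound is smaller than \eqref{old} for every sample and all $N$, $m$, $\varepsilon$. The regions it defines are convex, so they can be used in the projection algorithm of \cite{Alq}.

Catoni's estimator \cite{Cat}, which depends on $\varepsilon$, gives the squared radius $2C_{k}L/(N-2L)$, where $L=\log(2m/\varepsilon)<N/2$. Ours is $C_{k}(2L-\log L+O(1))/N$, with no restriction on $L$. Both use only the known constant $C_{k}$. When the $f_{k}$ are bounded, methods based on the empirical distribution can do better; see \cite{Ming} for one mean, and \cite{CCKK} for Gaussian approximation of many correlated means.

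In general, the factor $z(\varepsilon/(4em))^{2}$ is optimal up to an additive constant. Suppose that it could be replaced by a number $w=w(m,\varepsilon)$, with $\varepsilon<1/2$. Consider the densities $1+\sum_{k\leq m}\alpha_{k}\sqrt2\cos(\pi kx)$ on $[0,1]$. Near $\alpha=0$ they satisfy $\mathcal{H}(1)$ for any $c>1$, and their Fisher information at $0$ is the identity. The local asymptotic minimax theorem \cite[theorem 8.11]{vdV} gives $\Prob(\max_{k}Z_{k}^{2}>cw)\leq\varepsilon$. Letting $c\downarrow1$ yields $w\geq z(2\varepsilon/m)^{2}$. As $e^{t^{2}/2}\Prob(|Z|>t)$ decreases on $[0,\infty)$, it follows that
$$w\geq z(\varepsilon/(4em))^{2}-2\log(8e).$$

\subsection{An example: soft thresholding}

For a family with one element $\phi$, the inner sum of \eqref{estimator} is $M^{(r)}(0)$ times the $r$-th elementary symmetric polynomial of $\phi(X_{1}),\dots,\phi(X_{N})$. If $T$ is soft thresholding at level $t$, and $g_{\sigma}$ is the density of $\sigma Z$, then
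$$M(0)=0,\qquad M'(0)=\Prob(\sigma|Z|>t),\qquad M''(x)=g_{\sigma}(x-t)-g_{\sigma}(x+t).$$
So $\widehat T$ can be computed with $O(N^{2})$ arithmetic operations.

For $m\geq2$ and $t=\sigma\sqrt{2\log m}$, Donoho and Johnstone \cite{DJ} proved that
$$Q_{\theta}(T-\theta)^{2}\leq(2\log m+1)\bigl(\theta^{2}\wedge\sigma^{2}+\sigma^{2}/m\bigr).$$
Let $f_{1},\dots,f_{m}$ be orthonormal, and let $\overline f_{m}$ be the projection of $f$ on their span. Applying theorem \ref{main} to each coefficient gives, under any condition $\mathcal{H}(p)$,
$$\PN d^{2}(\hat f,f)\leq d^{2}(\overline f_{m},f)+\kappa(2\log m+1)\sum_{k=1}^{m}\left(\overline{\alpha}_{k}^{2}\wedge\frac{C_{k}}{\tau}+\frac{C_{k}}{m\tau}\right).$$
When $T$ depends on many coordinates jointly, \eqref{estimator} is still explicit, but we do not claim that it can be computed quickly.

\subsection{Proofs of the theorems}\label{proofs}

We need one lemma for each model. The first is the standard Hermite expansion, followed by a change of origin.

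\begin{lemma}\label{gauss}
Let $\theta\in\ell^{2}(I)$ and $T\in L^{2}(Q_{\theta})$. Then $M$ is defined on all of $\ell^{2}(I)$. The arrays $A_{r}$ of its partial derivatives of order $r$ at $\theta$ satisfy
\begin{equation}\label{parseval}
Q_{\theta}T^{2}=\sum_{r\geq0}\frac{\sigma^{2r}}{r!}|A_{r}|^{2}.
\end{equation}
For each $r$, the map $T\mapsto B_{r}$ is linear and continuous from $L^{2}(Q_{\theta})$ to $\ell^{2}(I^{r})$.
\end{lemma}

\begin{proof}
Expand $T$ in the orthonormal basis formed by the products of normalized Hermite polynomials in the $Z_{k}$. Call the coefficients $t_{\alpha}$, where $\alpha$ is a finitely supported multi-index. For $h\in\ell^{2}(I)$, the likelihood ratio
$$\frac{dQ_{\theta+h}}{dQ_{\theta}}=\exp\left(\frac{\langle h,Z\rangle}{\sigma}-\frac{|h|^{2}}{2\sigma^{2}}\right)$$
is square integrable, with coefficients $(h/\sigma)^{\alpha}/\sqrt{\alpha!}$. Hence
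$$M(\theta+h)=\sum_{\alpha}t_{\alpha}\frac{(h/\sigma)^{\alpha}}{\sqrt{\alpha!}}=\sum_{r\geq0}\frac{\langle A_{r},h^{\otimes r}\rangle}{r!}.$$
For each $\alpha$ of degree $r$, the array $A_{r}$ contains $r!/\alpha!$ copies of $\sigma^{-r}t_{\alpha}\sqrt{\alpha!}$. Parseval's identity therefore gives \eqref{parseval}.

In particular $|A_{r}|\leq\sqrt{r!}\,\sigma^{-r}(Q_{\theta}T^{2})^{1/2}$, so the series has an infinite radius of convergence. Differentiating it term by term at $h=-\theta$, we get
$$|B_{r}|\leq\sum_{j\geq0}\frac{|A_{r+j}|\,|\theta|^{j}}{j!}\leq(Q_{\theta}T^{2})^{1/2}\sum_{j\geq0}\frac{\sqrt{(r+j)!}}{j!}\,\frac{|\theta|^{j}}{\sigma^{r+j}},$$
and the last series converges.
\end{proof}

Under $\mathcal{G}(c)$, the map $Ju=\sum_{k}u_{k}\phi_{k}$ extends to an operator from $\ell^{2}(I)$ to $L^{2}(P)$ of norm at most $\sqrt c$. Its Hilbert tensor power $J^{\otimes r}$, from $\ell^{2}(I^{r})$ to $L^{2}(P^{\otimes r})$, has norm at most $c^{r/2}$. Formula \eqref{kernel} means $K_{r}=J^{\otimes r}B_{r}$.

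When $I$ is infinite, we need a version of $K_{r}$ that does not depend on $P$. Take the partial sums over $\{1,\dots,n_{l}\}^{r}$, choosing $n_{l}$ so that the omitted part of $B_{r}$ has norm at most $2^{-l}$. They converge $P^{\otimes r}$-almost surely for every $P$ satisfying $\mathcal{G}(c)$. We let $K_{r}$ be their limit where it exists, and $0$ elsewhere. It is a symmetric function.

\begin{lemma}\label{poisson}
Suppose that $P$ satisfies $\mathcal{G}(c)$ and that $T\in L^{2}(Q_{\theta})$. Let $X_{1},X_{2},\dots$ be independent with law $P$, and independent of $\nu$. Put
$$T^{\sharp}=\sum_{S\subset\{1,\dots,\nu\}}\tau^{-|S|}K_{|S|}(X_{S}).$$
Then
\begin{equation}\label{identity}
\E(T^{\sharp})^{2}=\sum_{r\geq0}\frac{P^{\otimes r}(J^{\otimes r}A_{r})^{2}}{r!\,\tau^{r}}\leq Q_{\theta}T^{2}.
\end{equation}
\end{lemma}

\begin{proof}
The inequality follows from \eqref{parseval}, since $P^{\otimes r}(J^{\otimes r}A_{r})^{2}\leq c^{r}|A_{r}|^{2}$ and $\sigma^{2}=c/\tau$. It shows that the series in \eqref{identity} is a continuous quadratic form on $L^{2}(Q_{\theta})$.

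We first prove the equality for combinations of exponentials. For finitely supported $u$, let
$$T_{u}=\exp\bigl(\langle u,Y\rangle-\sigma^{2}|u|^{2}/2\bigr).$$
Its mean function is $e^{\langle u,\vartheta\rangle}$. Thus $B_{r}=u^{\otimes r}$, $A_{r}=e^{\langle u,\theta\rangle}u^{\otimes r}$, and
$$T_{u}^{\sharp}=\prod_{i=1}^{\nu}\left(1+\frac{Ju(X_{i})}{\tau}\right).$$
For $g\in L^{1}(P)$, conditioning on $\nu$ gives $\E\prod_{i\leq\nu}(1+g(X_{i}))=e^{\tau Pg}$. Taking $g=(Ju+Jv)/\tau+Ju\,Jv/\tau^{2}$, we obtain
$$\E\,T_{u}^{\sharp}T_{v}^{\sharp}=e^{\langle u+v,\theta\rangle}\exp\left(\frac{P(Ju\,Jv)}{\tau}\right)
=e^{\langle u+v,\theta\rangle}\sum_{r\geq0}\frac{[P(Ju\,Jv)]^{r}}{r!\,\tau^{r}}.$$
This is the polarized form of the equality in \eqref{identity}. So the equality holds on the linear span of the $T_{u}$.

This span is dense in $L^{2}(Q_{\theta})$. Indeed, if $T$ is orthogonal to all the $T_{u}$, then $M(\theta+h)=0$ for all finitely supported $h$, and $T=0$ by \eqref{parseval}. Let $T_{l}$ be elements of the span that converge to $T$. By what we have proved, $T_{l}^{\sharp}$ is a Cauchy sequence in $L^{2}$. On each event $\{\nu=n\}$, it is a finite sum whose terms converge in $L^{2}$ to those of $T^{\sharp}$, by lemma \ref{gauss}. Its limit is therefore $T^{\sharp}$, and the equality passes to the limit.
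\end{proof}

\begin{proof}[Proof of theorem \ref{main}]
We may assume that the right-hand side of \eqref{mainineq} is finite. First let $H=\R$.

For $n\leq N$, average the value of $T^{\sharp}$ on $\{\nu=n\}$ over all permutations of $X_{1},\dots,X_{N}$. The result is $\sum_{r}\binom{n}{r}\tau^{-r}U_{r}$, where
$$U_{r}=\binom{N}{r}^{-1}\sum_{S\subset\{1,\dots,N\},\ |S|=r}K_{r}(X_{S}).$$
Next average over the law of $\nu$ given $\nu\leq N$. Since
$$\sum_{n=r}^{N}e^{-\tau}\frac{\tau^{n}}{n!}\binom{n}{r}\tau^{-r}=\frac{p_{N-r}}{r!},$$
we obtain exactly $\widehat T$. By Jensen's inequality and lemma \ref{poisson},
$$\PN\widehat T^{2}\leq\E\bigl[(T^{\sharp})^{2}\bigm|\nu\leq N\bigr]\leq\kappa\,\E(T^{\sharp})^{2}\leq\kappa\,Q_{\theta}T^{2}.$$
Apply this to $T-a$, whose transform is $\widehat T-a$. For a general $H$, add the inequalities obtained for the coordinates. The sum is finite, which also shows that the coordinates of $\widehat T$ are almost surely square summable.
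\end{proof}

\begin{proof}[Proof of theorem \ref{convex}]
For all real $x$ we have $0\leq\psi(x)\leq2x^{2}$ and $\psi(x)+\psi(1-x)=1$. The variable $1-F(t)$ is the transform of $\mathbf{1}\{T\leq t\}$. So theorem \ref{main} gives
$$\PN\psi(F(t))\leq2\kappa\,Q_{\theta}(T>t),\qquad\PN\psi(1-F(t))\leq2\kappa\,Q_{\theta}(T\leq t).$$
The function $F$ is right continuous, by lemma \ref{gauss}. Fubini's theorem then shows that both integrals defining $\check T$ are almost surely finite. For every real $y$,
$$\check T-y=\int_{y}^{\infty}\psi(F(t))\,dt-\int_{-\infty}^{y}\psi(1-F(t))\,dt .$$
Both integrals are nonnegative, and therefore
$$\PN(\check T-y)_{+}\leq2\kappa\,Q_{\theta}(T-y)_{+},\qquad\PN(y-\check T)_{+}\leq2\kappa\,Q_{\theta}(y-T)_{+}.$$
Finally, $\ell$ is the sum of its minimum and of integrals of the functions $(\cdot-y)_{+}$ and $(y-\cdot)_{+}$ against nonnegative measures. Integrating the two inequalities proves the theorem.
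\end{proof}

\begin{proof}[Proof of corollary \ref{intervals}]
Fix $k$. Take $\phi=f_{k}/\sqrt{D_{k}}$, $c=C_{k}$, $\tau=N$ and $T=Y$, and put $\check\alpha_{k}=\check T/\sqrt{D_{k}}$. Then $\sigma^{2}=C_{k}/N$ and $d^{2}(\check\alpha_{k}f_{k},\overline{\alpha}_{k}f_{k})=(\check T-\theta)^{2}$.

The function $S(t)=\Prob(|Z|>t)$ is log-concave on $\R$. So for each $z>0$ there is $b>0$ such that $S(t)\leq S(z)e^{-b(t-z)}$ for all $t$. The convex function $\ell(x)=(1+b(|x|-z))_{+}$ is at least $1$ when $|x|\geq z$, and
$$\E\,\ell(Z)=b\int_{z-1/b}^{\infty}S(t)\,dt\leq e\,S(z).$$
Theorem \ref{convex}, with $\kappa\leq2$, gives $\PN(|\check T-\theta|>z\sigma)\leq4e\,S(z)$. Take $z=z(\varepsilon/(4em))$ and add these probabilities over $k$.
\end{proof}

\section{Oracle inequalities and rates of convergence}\label{rates}

\subsection{General remarks under condition $\mathcal{H}(1)$}

In this section $f\leq c$ and $\tau=N-\sqrt{N\log N}$. Any Gaussian risk bound could be inserted in theorem \ref{main}. We use the following result of Leung and Barron \cite{LB}. Let $Y\sim\mathcal{N}(\theta,\sigma^{2}\mathrm{Id})$ in a Euclidean space, let $(S_{j})$ be finitely many linear subspaces, and let $(\pi_{j})$ be positive weights with sum one. Then there is an estimator $T$ such that, for all $\theta$,
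$$Q_{\theta}|T-\theta|^{2}\leq\min_{j}\left\{\operatorname{dist}^{2}(\theta,S_{j})+\sigma^{2}\dim S_{j}+4\sigma^{2}\log\frac{1}{\pi_{j}}\right\}.$$

\begin{cor}\label{oracle}
For any finite family of finite-dimensional subspaces $S_{j}$ of $\Ld$ and any such weights, there is an estimator such that, for all densities $f\leq c$,
$$\PN d^{2}(\hat f,f)\leq\kappa\min_{j}\left\{d^{2}(f,S_{j})+\frac{c}{\tau}\left(\dim S_{j}+4\log\frac{1}{\pi_{j}}\right)\right\}.$$
\end{cor}

The subspaces are arbitrary, and the constants are the Gaussian ones up to a factor $1+O(\sqrt{\log N/N})$. By comparison, Birg\'e's theorem \cite{Bir} needs no known bound on $f$ but does not give these constants. Bellec's inequality \cite{Bel} has leading constant one, but it concerns finitely many bounded functions.

\subsection{Rates on Sobolev classes}

\begin{cor}\label{sobolev}
Let $(f_{k})_{k\geq1}$ be any orthonormal basis of $\Ld$. There is an estimator with the following property. For all $\beta>0$ and $D>0$, uniformly over the densities $f\leq c$ such that $d^{2}(\overline f_{m},f)\leq Dm^{-2\beta}$ for all $m\geq1$,
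$$\PN d^{2}(\hat f,f)\leq(1+o(1))\left(1+\frac{1}{2\beta}\right)(2\beta D)^{\frac{1}{2\beta+1}}\left(\frac{c}{N}\right)^{\frac{2\beta}{2\beta+1}}.$$
\end{cor}

This is theorem 3.1 of \cite{Alq} without the logarithm and without the restriction $\beta\geq1$.

\subsection{Rates on Besov classes}

Let $\{\varphi\}\cup\{\psi_{j,k}:j\geq0,\ 1\leq k\leq2^{j}\}$ be an orthonormal basis, for instance a wavelet basis, and put $\beta_{j,k}=P\psi_{j,k}$. For $1\leq p\leq\infty$, let $B(s,p,L)$ be the set of densities such that
$$\|(\beta_{j,k})_{k}\|_{\ell^{p}}\leq L\,2^{-j(s+1/2-1/p)}\qquad\text{for all }j.$$

\begin{cor}\label{besov}
There is an estimator such that, for all $p$, all $s>(1/p-1/2)_{+}$ and all $L>0$,
$$\sup_{f\in B(s,p,L),\ f\leq c}\PN d^{2}(\hat f,f)=O\left(N^{-\frac{2s}{2s+1}}\right).$$
\end{cor}

Compared with theorem 3.2 of \cite{Alq}, this removes the logarithm, the condition $s>1/p$ and the weak Besov hypothesis. For the usual bases, adaptation without a logarithm was already known, see \cite{Rig,ChL}, and Sart \cite{Sart} studies unbounded densities. The point of these two corollaries is that they follow from the Gaussian case, using no property of the basis other than orthonormality.

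\subsection{Proofs of the corollaries}

\begin{proof}[Proof of corollary \ref{oracle}]
Let $(\phi_{k})$ be an orthonormal basis of $V=\sum_{j}S_{j}$. Apply theorem \ref{main} to the estimator of Leung and Barron, with $a=\theta$. Then add $d^{2}(f,V)\leq\kappa\,d^{2}(f,V)$ and use Pythagoras' theorem.
\end{proof}

\begin{proof}[Proof of corollary \ref{sobolev}]
Take $S_{j}=\operatorname{span}(f_{1},\dots,f_{j})$ and $\pi_{j}=1/N$ for $1\leq j\leq N$. Evaluate the bound of corollary \ref{oracle} at $j=\lceil(2\beta D\tau/c)^{1/(2\beta+1)}\rceil$, which is at most $N$ for large $N$. The term $4c\log N/\tau$ is negligible.
\end{proof}

\begin{proof}[Proof of corollary \ref{besov}]
For $p>2$, H\"older's inequality gives $B(s,p,L)\subset B(s,2,L)$. So let $p\leq2$ and $s'=s+1/2-1/p>0$.

The models are spanned by $\varphi$ and by any $n_{j}$ basis functions at each level $j\leq j_{1}=\lceil\log^{2}N\rceil$. Such a model receives the weight $\prod_{j}(2^{j}+1)^{-1}\binom{2^{j}}{n_{j}}^{-1}$. These weights sum to one.

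Choose $j_{0}$ with $2^{j_{0}}\leq N^{1/(2s+1)}<2^{j_{0}+1}$. Consider the model that keeps all coefficients up to level $j_{0}$, and the $n_{j}=\lfloor2^{j_{0}}l^{-3}\rfloor$ largest ones in absolute value at level $j=j_{0}+l\leq j_{1}$. Its dimension, and the logarithm of the inverse of its weight, are at most a constant times
$$j_{1}^{2}+2^{j_{0}}\Bigl(1+\sum_{l\geq1}l^{-3}\log(e2^{l}l^{3})\Bigr)=O(2^{j_{0}}).$$
Each coefficient discarded at level $j$ is at most $L2^{-js'}(n_{j}+1)^{-1/p}$ in absolute value. So the sum of their squares is at most
$$L^{2}2^{-2js'}(n_{j}+1)^{1-2/p}\leq L^{2}2^{-2j_{0}s}\,2^{-2ls'}l^{3}.$$
These terms add up to $O(2^{-2j_{0}s})$. The levels above $j_{1}$ contribute $O(2^{-2j_{1}s'})=O(1/N)$. Corollary \ref{oracle} now gives the risk bound $O(2^{-2j_{0}s}+2^{j_{0}}/N)$.
\end{proof}

\section{Optimality and generalizations}\label{further}

\subsection{A converse for densities bounded from below}

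If $f$ is bounded from below, the transfer can be reversed.

\begin{thm}\label{converse}
Let $0<c_{0}\leq c$ and $\tau'>N$. For every estimator $\hat f$ based on $N$ observations, there is an estimator $T$ in the model \eqref{wn} with $\sigma^{2}=c_{0}/\tau'$ such that, for all densities with $c_{0}\leq f\leq c$,
$$Q_{f}\,d^{2}(T,f)\leq\PN d^{2}(\hat f,f)+c\exp\left(-\frac{(\tau'-N)^{2}}{2\tau'}\right).$$
\end{thm}

Before the proof, we draw a consequence for minimax risks. Let $\Theta$ be a set of densities with values in $[c_{0},c]$. Let $R_{N}(\Theta)$ be its minimax risk for $N$ observations, and $G(\Theta,v)$ its minimax risk in \eqref{wn} with $\sigma^{2}=v$. Take $\tau=N-\sqrt{N\log N}$ and $\tau'=N+N^{2/3}$. Corollary \ref{density} and theorem \ref{converse} give
$$G(\Theta,c_{0}/\tau')-ce^{-N^{1/3}/4}\leq R_{N}(\Theta)\leq\kappa\,G(\Theta,c/\tau).$$
If $\Theta$ is convex, it contains its image under a homothety of ratio $b^{-1/2}$ for any $b\geq1$. Hence $G(\Theta,bv)\leq b\,G(\Theta,v)$, and we obtain the following result.

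\begin{cor}\label{minimax}
For every convex set $\Theta$ of densities with values in $[c_{0},c]$,
$$\frac{c_{0}}{c}\,\frac{N}{\tau'}\,G(\Theta,c/N)-ce^{-N^{1/3}/4}\leq R_{N}(\Theta)\leq\frac{\kappa N}{\tau}\,G(\Theta,c/N).$$
\end{cor}

The factors $N/\tau'$ and $\kappa N/\tau$ tend to one. So for any sequence of convex classes with $c_{0}/c\to1$, the two minimax risks are equivalent up to the exponentially small term, whatever the regularity of the classes. In this sense the constant in corollary \ref{density} is asymptotically exact. For convex classes of bounded densities, the minimax risk was determined up to constant factors by Shrotriya and Neykov \cite{SN}.

\begin{proof}[Proof of theorem \ref{converse}]
We may assume that $\lambda(\mathcal{X})\leq1/c_{0}$, as otherwise there is no such density. Since $\|f\|^{2}\leq c$, projecting on a ball allows us to assume that $\|\hat f\|^{2}\leq c$. In this proof $\nu$ has mean $\tau'$.

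For $n\geq N$, let $U(x_{1},\dots,x_{n})$ be the average of $\hat f$ over all ordered choices of $N$ distinct indices. For $n<N$, let $U=0$. By Jensen's inequality and Chernoff's bound for $\Prob(\nu<N)$, the quantity $\E\|U(X_{1},\dots,X_{\nu})-f\|^{2}$ is at most the right-hand side in the theorem.

Fix an orthonormal basis $(\phi_{k})$ of $\Ld$ and a coordinate $U^{l}=\langle U,\phi_{l}\rangle$. Define the symmetric functions
$$K_{r}(x_{1},\dots,x_{r})=(\tau')^{r}\sum_{S\subset\{1,\dots,r\}}(-1)^{r-|S|}U^{l}(x_{S}).$$
Let $B_{r}$ be the array of coefficients of $K_{r}$ in the tensor basis of $L^{2}(\lambda^{\otimes r})$. Then $|B_{r}|\leq\sqrt c\,(2\tau'/\sqrt{c_{0}})^{r}$, so that
$$M(\vartheta)=\sum_{r\geq0}\frac{\langle B_{r},\vartheta^{\otimes r}\rangle}{r!}$$
converges for all $\vartheta\in\ell^{2}$.

For every noise level $\sigma>0$, this function is the mean function of a statistic. Let $I_{r}$ be the multiple Wiener integral of order $r$ with respect to $Y/\sigma$. We use two standard facts \cite{Jan}, the second of which is hypercontractivity:
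$$Q_{\vartheta}\,\sigma^{r}I_{r}(B_{r})=\langle B_{r},\vartheta^{\otimes r}\rangle,\qquad\|I_{r}(B_{r})\|_{L^{4}(Q_{0})}\leq3^{r/2}\sqrt{r!}\,|B_{r}|.$$
They show that $T^{l}_{\sigma}=\sum_{r}\sigma^{r}I_{r}(B_{r})/r!$ converges in $L^{4}(Q_{0})$. By the Cauchy--Schwarz inequality it converges in every $L^{2}(Q_{\vartheta})$, and its mean function is $M$.

Let $A_{r}$ be the derivatives of $M-\theta_{l}$ at $\theta$, where $\theta_{l}$ is treated as a constant. First take $\sigma^{2}=c/\tau'$. M\"obius inversion gives $(T^{l}_{\sigma})^{\sharp}=U^{l}(X_{1},\dots,X_{\nu})$ almost surely. Since $f\geq c_{0}$, we have $J^{*}J\geq c_{0}\mathrm{Id}$, and so $(J^{*}J)^{\otimes r}\geq c_{0}^{r}\mathrm{Id}$. The equality in \eqref{identity} therefore yields
$$\E(U^{l}-\theta_{l})^{2}\geq\sum_{r\geq0}\frac{(c_{0}/\tau')^{r}}{r!}|A_{r}|^{2}.$$
Now take $\sigma^{2}=c_{0}/\tau'$. By \eqref{parseval}, the right-hand side equals $Q_{\theta}(T^{l}_{\sigma}-\theta_{l})^{2}$. Summing over $l$ proves the theorem for $T=\sum_{l}T^{l}_{\sigma}\phi_{l}$, taken to be $0$ where this series diverges.
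\end{proof}

\subsection{The role of the quadratic loss}

The factor $2\kappa$ in theorem \ref{convex} cannot be replaced by a factor tending to one when $\tau/N\to1$.

On $[0,1]$, take $c=2$ and two disjoint intervals $A$ and $B$ of length $1/(16N)$. Put
$$f^{(0)}=1+\mathbf{1}_{A}-\mathbf{1}_{B},\qquad f^{(1)}=1-\mathbf{1}_{A}+\mathbf{1}_{B},$$
and use the loss $|x-i|$ under $f^{(i)}$. With probability at least $7/8$, no observation falls in $A\cup B$, and the two laws agree on this event. So the two risks of any estimator add up to at least $7/8$.

On the other hand, $\|f^{(0)}-f^{(1)}\|^{2}=1/(2N)$. In \eqref{wn} with $\sigma^{2}=2/N$, the two risks of the likelihood ratio test therefore add up to $\Prob(|Z|>1/4)<0.81$. In particular, theorem \ref{main} cannot be obtained by simulating the Gaussian observation from the sample.

\subsection{A generalization to bounds in probability}

Deviation bounds in Euclidean norm also transfer, up to a numerical factor.

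\begin{thm}\label{deviation}
Let $I$ be finite, let $T$ take values in $\R^{n}$, and let $j\geq1$ be an integer. There is an estimator $\widetilde T$ such that, for every $P$ satisfying $\mathcal{G}(c)$ and every $a\in\R^{n}$,
$$\PN\left\{|\widetilde T-a|>10\bigl(Q_{\theta}|T-a|^{4j}\bigr)^{\frac{1}{4j}}\right\}\leq\frac{4\kappa}{3}\,4^{-j}.$$
\end{thm}

For $T=Y$, $\tau=N$ and $j$ of order $\log(2/\varepsilon)$, the radius is of order $\sqrt{c(n+\log(1/\varepsilon))/N}$. This is a bound of the type proved by Lugosi and Mendelson \cite{LM} for the mean of a random vector. The theorem extends it to any sparse, constrained or adaptive Gaussian estimator.

\begin{proof}
We may assume that $Q_{\theta}|T|^{4j}<\infty$. Let $V_{i}(a)$ be the transform \eqref{estimator} of the tensor $(T-a)^{\otimes i}$, and put
$$r(a)=\max_{j\leq i<2j}|V_{i}(a)|^{1/i}.$$
By linearity, $V_{i}$ is a polynomial in $a$ with leading term $(-a)^{\otimes i}$. So $r$ is continuous and tends to infinity with $|a|$. Let $\widetilde T$ be a measurable minimizer of $r$.

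We claim that $|a-b|\leq5\max(r(a),r(b))$ for all $a$ and $b$. Suppose that this fails, and put $\xi=\langle T-a,b-a\rangle/|b-a|^{2}$. Then $1-\xi=\langle T-b,a-b\rangle/|b-a|^{2}$. So for $j\leq i<2j$, the transforms of $\xi^{i}$ and of $(1-\xi)^{i}$ are at most $5^{-i}$ in absolute value. The polynomial
$$R(x)=\sum_{i=j}^{2j-1}\binom{2j-1}{i}x^{i}(1-x)^{2j-1-i}$$
satisfies $R(x)+R(1-x)=1$, and contains only powers between $j$ and $2j-1$. Expanding it shows that the transforms of $R(\xi)$ and $R(1-\xi)$ are bounded in absolute value by
$$\sum_{i=j}^{2j-1}\binom{2j-1}{i}\Bigl(\frac15\Bigr)^{i}\Bigl(\frac65\Bigr)^{2j-1-i}\leq4^{j-1}\Bigl(\frac15\Bigr)^{j}\Bigl(\frac65\Bigr)^{j-1}\leq\frac15 .$$
But these two transforms add up to $1$. This contradiction proves the claim, and so $|\widetilde T-a|\leq5r(a)$.

Put $\rho=(Q_{\theta}|T-a|^{4j})^{1/(4j)}$. For $i<2j$, theorem \ref{main} gives
$$\PN|V_{i}(a)|^{2}\leq\kappa\,Q_{\theta}|T-a|^{2i}\leq\kappa\rho^{2i}.$$
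By Markov's inequality, $\PN(r(a)>2\rho)\leq\kappa\sum_{i\geq j}4^{-i}$, which is the stated bound.
\end{proof}

\subsection{A noise level adapted to the density}

The constant $c$ may be much larger than the typical values of $f$. Let $\mathcal{E}$ be a finite set of measurable functions $h:\mathcal{X}\to(0,c]$. For each $h\in\mathcal{E}$, let $T_{h}$ be an estimator of $f$ in the model
$$dY=f\,d\lambda+\sqrt{h/\tau}\,dW,$$
and let $Q_{f}^{h}$ be the law of this observation.

\begin{cor}\label{envelope}
There is an estimator based on $N+N'$ observations such that, for every density $f$ and every $h\in\mathcal{E}$ with $f\leq h$,
$$P^{\otimes(N+N')}d^{2}(\hat f,f)\leq\kappa\,Q_{f}^{h}\,d^{2}(T_{h},f)+\frac{7c\,(1+\log|\mathcal{E}|)}{N'}.$$
\end{cor}

A grid of constant functions gives adaptation to $\|f\|_{\infty}$. Suppose next that $f$ belongs to a known equicontinuous class of densities bounded by $c$ on a compact metric space. For any $\eta>0$, a finite set $\mathcal{E}$ that does not depend on $N$ then contains some $h$ with $f\leq h\leq f+\eta$. The comparison is thus with a Gaussian noise that has nearly the true variance.

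\begin{proof}
Let $(\phi_{k})$ be an orthonormal basis of $L^{2}(h\lambda)$. If $f\leq h$, then $P$ satisfies $\mathcal{G}(1)$, and the sequence $(\int\phi_{k}\,dY)$ has law $Q_{\theta}$ with $\sigma^{2}=1/\tau$. Compute each $\widehat T_{h}$ from the first $N$ observations and truncate its values to $[0,c]$. The truncation does not increase the loss.

We now use Bellec's aggregation result \cite[corollary 3.1]{Bel}. Given $|\mathcal{E}|$ functions bounded by $c$, and $N'$ observations from a density bounded by $c$, it provides an estimator with the following property. For every $x>0$, with probability at least $1-e^{-x}$, its loss exceeds the smallest loss of these functions by at most $(20c/3)(\log|\mathcal{E}|+x)/N'$. Apply this conditionally on the first $N$ observations, integrate in $x$, and conclude with theorem \ref{main}.
\end{proof}

\end{document}
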